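# On the Number of Determinantal Point Processes Needed to Express Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex combinations of determinantal point processes (DPPs) can express every probability distribution on the subsets of $n$ items. The published bounds on the number of DPPs needed in the worst case are $n/2$ and $2^{n-1}$. We prove that, for symmetric kernels, this number is $(2+o(1))2^n/n$. We also determine its order for every fixed approximation error and find a sharp threshold. It is $\Theta(2^n/n)$ if the allowed Kullback–Leibler divergence is less than one nat, and $\Theta(2^n/n^2)$ otherwise. In total variation distance, the threshold is $1-1/e$. The two orders and the thresholds do not change if the components may be arbitrary Hurwitz stable distributions. These include all strongly Rayleigh distributions and all nonsymmetric DPPs whose kernel $L$ satisfies $L+L^\top\succeq0$. Our main tool is an anticoncentration theorem, with optimal constant $1/e$, for Hurwitz stable distributions on locally sparse set families. In contrast, with unrestricted nonsymmetric marginal kernels, exact representation takes only $\Theta(2^n/n^2)$ components.

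**Keywords:** Determinantal point processes, Convex combination, Stable polynomials, Anticoncentration

## 1. Introduction

A probabilistic model for subset selection should support efficient inference and should be able to fit the distribution at hand. Determinantal point processes (DPPs) meet the first requirement, since normalization, marginalization, and sampling reduce to linear algebra (Kulesza and Taskar, 2012). However, a single DPP with a symmetric kernel cannot even express a positive correlation between two items.

A *convex combination of DPPs* (*CC-DPP*) removes this restriction, and its inference cost is proportional to the number $t$ of components. The basic question about this model is therefore how large $t$ must be. Matsuoka, Ohsaka, and Yabe (2021) showed that $2^{n-1}$ DPPs express any distribution on the subsets of $n$ items, and that some distributions need $n/2$. Expecting approximation to be cheaper, they also bounded the Kullback–Leibler (KL) error by roughly $n-\lfloor\log_2t\rfloor$ bits. This guarantees constant error once $t$ has order $2^n$.

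Both of their upper bounds use diagonal kernels, that is, product distributions. They thus leave open whether the determinant helps at all in the worst case. A kernel has $\Theta(n^2)$ entries, so counting parameters leaves room for a saving of a factor of order $n^2$.

In this paper, we determine the saving. It has order $n$ for exact representation and for every fixed error below one nat. At one nat it jumps to order $n^2$. Moreover, the obstruction below one nat applies to every family of components whose generating polynomials have no zeros in the right half-plane.

### 1.1. Our Contributions

Table 1 summarizes the results for DPPs with symmetric kernels.

Table 1: Worst-case number of DPPs as $n\to\infty$.

| KL error (nats) | total variation error | number of DPPs |
|---|---|---|
| $0$ or $o(1)$ | $0$ or $o(1)$ | $(2+o(1))\,2^n/n$ |
| fixed in $[0,1)$ | fixed in $[0,1-1/e)$ | $\Theta(2^n/n)$ |
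| fixed in $[1,\infty)$ | fixed in $[1-1/e,1)$ | $\Theta(2^n/n^2)$ |

**Exact Representation (Section 4).** We prove that the worst-case number of DPPs is $(2+o(1))2^n/n$. Allowing all strongly Rayleigh components does not change even the leading constant. Allowing all Hurwitz stable components changes it from $2$ to $1$.

**Anticoncentration (Section 5).** Consider a set family with few members in every low-dimensional subcube. We prove that any Hurwitz stable distribution gives it probability at most about $1/e$, once boundedly many Hamming balls of radius one are removed. If balls of radius two are removed instead, the probability becomes arbitrarily small.

**Approximation Error (Section 6).** We prove the rest of Table 1. Its last two rows hold for every class of components between DPPs and Hurwitz stable distributions. In particular, for an absolute constant $C$, the worst-case KL error is $1-o(1)$ nats whenever $t\ge C2^n/n^2$ and $t=o(2^n/n)$. Across this range, the model grows by a factor of almost $n$ with no asymptotic improvement.

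**Nonsymmetric Kernels (Section 7).** With unrestricted nonsymmetric marginal kernels, exact representation takes $\Theta(2^n/n^2)$ components. The usual constraint $L+L^\top\succeq0$ therefore costs a factor of order $n$.

### 1.2. Scope of This Paper

Unless stated otherwise, a DPP has a real symmetric marginal kernel. Our bounds on the number of components are asymptotic and concern the worst target distribution. Structured targets may need far fewer components. For a fixed positive error, the constants in our lower bounds depend on the error and are not explicit.

## 2. Related Work

Convex combinations of DPPs were used for learning by Kulesza and Taskar (2011) and Gartrell et al. (2016). Ishibashi et al. (2026) study a model of attraction and repulsion that is an infinite mixture of DPPs. Anzai and Hino (2026) study how well a single DPP approximates a given distribution, and Zhang et al. (2020) compare DPPs with probabilistic circuits. For mixtures of product distributions, Montúfar (2013) showed that the worst-case number of components is exactly $2^{n-1}$. We follow his general strategy of covering the cube by supports of components.

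Polynomials without zeros in a half-plane are closely tied to matroid-like exchange properties (Choe et al., 2004; Brändén, 2007) and to negative dependence (Borcea et al., 2009). Two of our preliminary lemmas adapt results from this area. Lemma 2 is a version of the correlation bound of Alimohammadi et al. (2021). Lemma 3 extends to the nonhomogeneous Hurwitz stable case an exchange inequality of Anari et al. (2021) for homogeneous strongly Rayleigh distributions, together with its proof through univariate polynomials.

The constant $1/e$ also appears in the edge-statistics problem (Alon et al., 2020) and in the Poisson-type anticoncentration inequalities of Fox et al. (2021). Those results concern level sets of polynomials evaluated on independent variables or on uniform subsets of a given size. Ours concerns locally sparse families under dependent distributions.

The closest work is that of Matsuoka, Ohsaka, and Yabe (2021). We close the gap between their Theorems 1 and 2, and determine the correct order in the constant-error regime of their Theorem 3.

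## 3. Preliminaries

**Notations.** Let $V=\{1,\dots,n\}$. For a distribution $P$ on $2^V$, let $Y$ denote a sample and let $p_i=\Pr(i\in Y)$. Table 2 lists further notation.

Table 2: Notation.

| notation | description |
|---|---|
| $S+i$, $S-i$, $S\triangle T$ | insertion, deletion, and symmetric difference |
| $B_k(Z)$ | the sets $S$ with $\lvert S\triangle Z\rvert\le k$ |
| $B_k(\mathcal Z)$ | the union of $B_k(Z)$ over $Z\in\mathcal Z$ |
| $\rho(C)$ | the marginal probability $\Pr(C\subseteq Y)$ |
| $\sigma(P)$ | the *spread* $\sum_i\min\{p_i,1-p_i\}$ |
| $\mathrm{TV}(q,r)$ | $\frac12\sum_S\lvert q(S)-r(S)\rvert$ |
| $D(q\Vert r)$ | $\sum_{S:q(S)>0}q(S)\ln(q(S)/r(S))$, possibly infinite |

A *ball* is a family $B_1(Z)$. It is the union of two *stars*: the *up-star* $\{Z\}\cup\{Z+i:i\notin Z\}$ and the *down-star* $\{Z\}\cup\{Z-i:i\in Z\}$. A *subcube* of dimension $d$ is a family $\{S:S\triangle Z\subseteq U\}$ with $|U|=d$. To *flip* by $Z$ is to apply the map $S\mapsto S\triangle Z$. Flipping does not change the spread.

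**Determinantal Point Process.** A distribution is a *DPP* if $\rho(C)=\det(K_C)$ for all $C$, where $K$ is real symmetric with eigenvalues in $[0,1]$. DPPs are closed under complement, restriction to a subset of the items, and independent union on disjoint ground sets. Every DPP is a limit of *L-ensembles* $P(S)\propto\det(L_S)$ with $L\succeq0$ (Kulesza and Taskar, 2012). Hence every DPP is *log-submodular*: $P(S\cap T)P(S\cup T)\le P(S)P(T)$.

### 3.1. Stable Distributions and Their Convex Combinations

A nonzero function $\mu:2^V\to\mathbb R_{\ge0}$ is *Hurwitz stable*, or simply *stable*, if
$$f_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$$
is nonzero whenever $\operatorname{Re}z_i>0$ for all $i$. Flipping preserves stability, because $z\mapsto1/z$ preserves the right half-plane. By Hurwitz's theorem, a nonzero limit of stable functions is stable. So we may set variables to zero as long as the polynomial remains nonzero. In particular, conditioning on the presence or absence of items preserves stability.

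The following distributions are stable.

- **DPPs, and nonsymmetric L-ensembles with $L+L^\top\succeq0$** (Gartrell et al., 2019). For such an ensemble, $f_P(z)\propto\det(\mathrm{Id}+\operatorname{diag}(z)L)$. This is nonzero because $\operatorname{diag}(z)^{-1}+L$ has positive definite Hermitian part. General DPPs follow by taking limits.
- **Strongly Rayleigh distributions**, that is, those for which $f_P$ is nonzero when all variables lie in the open upper half-plane. They are log-submodular, and the homogenization of $f_P$ is also nonzero on the upper half-plane (Borcea et al., 2009). Multiplying all variables of the homogenization by $\sqrt{-1}$ gives Hurwitz stability.

A class $\mathcal C$ of distributions is *admissible* if it contains all DPPs and all its members are stable. Let $N_{\mathrm{TV}}(\mathcal C,n,\epsilon)$ be the least $t$ such that, for every distribution $q$ on $2^V$, some convex combination $r$ of $t$ members of $\mathcal C$ has $\mathrm{TV}(q,r)\le\epsilon$. Define $N_{\mathrm{KL}}(\mathcal C,n,\epsilon)$ in the same way using $D(q\Vert r)$. Write $N(\mathcal C,n)$ for their common value at $\epsilon=0$.

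### 3.2. Example

Split $n=2m$ items into $m$ pairs. From each pair, independently, select the second item with probability $1/m$ and the first item otherwise. This is a DPP whose kernel consists of $m$ rank-one blocks. It selects exactly one second item with probability $(1-1/m)^{m-1}\to1/e$. Thus a DPP can spread mass $1/e$ over many sets, no two of which lie in a common ball. Section 5 shows that this is the best a stable distribution can do on a locally sparse family.

### 3.3. Properties of Stable Distributions

**Lemma 1** *If $P$ is stable, then for every real $x$,*
$$\mathbb E(1+x)^{|Y|}\le\exp\big((x+x^2/2)\,\mathbb E|Y|\big).$$
*Moreover, $P(S)\le e^{-\sigma(P)/2}$ for every $S$.*

**Proof** Write $f_P(1+x,\dots,1+x)=\prod_j(1+\beta_jx)$, so that $\sum_j\beta_j=\mathbb E|Y|$. The roots $-1/\beta_j$ have real part at most $-1$, which means that $|\beta_j|^2\le\operatorname{Re}\beta_j$. Hence $|1+\beta_jx|^2\le\exp((2x+x^2)\operatorname{Re}\beta_j)$, and the first claim follows. For the second, flip by $S$, take $x=-1$, and use $\mathbb E|Y\triangle S|\ge\sigma(P)$. ■

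**Lemma 2** *Conditioning a stable distribution on the presence or absence of one item changes its spread by at most $2$.*

**Proof** Let $i$ be the item. We may assume that $0<p_i<1$. For $j\ne i$, put
$$\Delta_j=\Pr(j\in Y\mid i\in Y)-\Pr(j\in Y\mid i\notin Y).$$
After flipping, we may assume that all $\Delta_j\ge0$.

Write $f_P=f_0+z_if_1$ and $\varphi(w)=f_1(w,\dots,w)/f_0(w,\dots,w)$. On the right half-plane, $\varphi$ is holomorphic and $\operatorname{Re}\varphi\ge0$, since otherwise $z_i=-1/\varphi(w)$ would give a zero of $f_P$. The Schwarz–Pick lemma yields $\sum_j\Delta_j=\varphi'(1)/\varphi(1)\le1$. Each $p_j$ lies between its two conditional values. So the terms $j\ne i$ of the spread change by at most $1$ in total, and the term $i$ changes by at most $1/2$. ■

The next lemma uses a parity item $0$. Let $\hat S=S$ if $|S|$ is even, and $\hat S=S+0$ otherwise. This identifies $2^V$ with the even subsets of $V+0$. Put $d(S,T)=|\hat S\triangle\hat T|$, which is even. For distinct $a,b\in V+0$, let $S^{ab}\subseteq V$ be the set corresponding to $\hat S\triangle\{a,b\}$.

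**Lemma 3** *If $\mu$ is stable and $a\in\hat S\triangle\hat T$, then*
$$\sqrt{\mu(S)\mu(T)}\le\sum_{b\in(\hat S\triangle\hat T)-a}\sqrt{\mu(S^{ab})\mu(T^{ab})}.$$

**Proof** We first show that the parity item preserves stability. Let $f=f_\mu$, and let $z=x+\sqrt{-1}\,y$ with $x,y$ real and all $x_i>0$. The polynomial $s\mapsto f(sx+\sqrt{-1}\,y)$ has no roots with $\operatorname{Re}s>0$. Its modulus at $-1$ is therefore at most its modulus at $1$. Since $f$ has real coefficients, this says that $|f(-z)|\le|f(z)|$. Splitting $f$ into its even and odd parts, we obtain
$$(1+\theta)f_{\rm even}(z)+(1-\theta)f_{\rm odd}(z)=f(z)+\theta f(-z)\ne0\qquad(|\theta|<1).$$
As $z_0=(1-\theta)/(1+\theta)$ ranges over the right half-plane, $f_{\rm even}+z_0f_{\rm odd}$ is stable.

We may assume that $\mu(S)\mu(T)>0$. Flip this polynomial by $\hat S$ and set the variables outside $U=\hat S\triangle\hat T$ to zero. Then substitute $z_a=1$ and $z_b=s_bw$ for $b\in U-a$, where $s_b>0$. We obtain a real polynomial $\sum_kh_kw^k$ of odd degree $m=|U|-1$. With $\pi=\prod_bs_b$,
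$$h_0=\mu(S),\quad h_1=\sum_b\mu(S^{ab})s_b,\quad h_{m-1}=\pi\sum_b\mu(T^{ab})/s_b,\quad h_m=\pi\mu(T).$$
Its roots $-\alpha_j$ are nonzero, satisfy $\operatorname{Re}\alpha_j\ge0$, and include a real root. Therefore
$$\frac{h_1h_{m-1}}{h_0h_m}=\Big(\sum_j\operatorname{Re}\alpha_j^{-1}\Big)\Big(\sum_j\operatorname{Re}\alpha_j\Big)\ge1.$$
Choose $s_b^2=(\mu(T^{ab})+\gamma)/(\mu(S^{ab})+\gamma)$ and let $\gamma\downarrow0$. ■

## 4. Bounds on the Number of Components for Exact Representation

### 4.1. Upper Bound

We use the theorem of Kabatyanskii and Panchenko (1988) that $2^V$ can be covered by $(1+o(1))2^n/n$ balls.

**Theorem 1** *Every distribution on $2^V$ is a convex combination of $(2+o(1))2^n/n$ DPPs. It is also a convex combination of $(1+o(1))2^n/n$ stable distributions.*

**Proof** Given a cover of $2^V$, assign each set to one family of the cover that contains it. This writes any distribution as a convex combination of distributions supported on the families of the cover.

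A distribution $q$ on the up-star at $Z$ is a DPP. Its kernel is the identity on $Z$ and $vv^\top$ on $V\setminus Z$, where $v_i=\sqrt{q(Z+i)}$. Down-stars follow by complementation. Since a ball is a union of two stars, the first claim follows.

A distribution on $B_1(Z)$, flipped by $Z$, has an affine generating polynomial with nonnegative coefficients. It is therefore stable, which gives the second claim. ■

### 4.2. Lower Bound

**Theorem 2** *Every admissible class $\mathcal C$ satisfies $N(\mathcal C,n)\ge(1-o(1))2^n/n$. If all members of $\mathcal C$ are log-submodular, then $N(\mathcal C,n)\ge(2-o(1))2^n/n$.*

Call $F\subseteq2^V$ *$M$-sparse* if every subcube of dimension $d\le M$ contains at most $d+1$ members of $F$. Sparsity is preserved by flipping and by restriction to a subcube. It is also preserved by adding the parity item, since deleting that item is injective on even sets and does not increase the dimension of a subcube.

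All our lower bounds for stable components use the uniform distribution on the following family.

**Lemma 4** *Fix $M$ and let $\omega=(\ln n)^2$. There is an $M$-sparse family $F$ with $|F|\ge(1-o(1))\omega2^n/n$ that has at most $(1+o(1))\omega/2$ members in every star.*

**Proof** Pick each set independently with probability $\omega/n$. Discard a picked set $S$ if one of the following holds.

1. We have $\big||S|-n/2\big|>n^{2/3}$.
2. A star containing $S$ has more than $(1+\omega^{-1/5})\omega/2$ other picked sets.
3. A subcube of dimension $d\le M$ containing $S$ has at least $d+1$ other picked sets.

The remaining family is $M$-sparse and satisfies the bound on stars.

Only $o(2^n)$ sets satisfy the first condition. Any other set lies in $n+2$ stars, each of size at most $n/2+n^{2/3}+2$. By the Chernoff bound, it satisfies the second condition with probability at most $(n+2)e^{-\Omega(\omega^{3/5})}=o(1)$. It satisfies the third with probability at most
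$$\sum_{d\le M}n^d\,2^{2^d}(\omega/n)^{d+1}=o(1).$$
These two events are independent of whether the set itself is picked. Thus the expected size of the remaining family is $(1-o(1))\omega2^n/n$. ■

Given an $M$-sparse family $F$, call $S,T\in F$ *compatible* if $d(S,T)\le M$ and, for every $a\in\hat S\triangle\hat T$, there is $b\in(\hat S\triangle\hat T)-a$ with $S^{ab},T^{ab}\in F$.

**Lemma 5** *Let $F$ be $M$-sparse with $M\ge8$. Compatible sets satisfy $d(S,T)\le4$. A family $\mathcal D\subseteq F$ of pairwise compatible sets lies in a ball or has at most seven members.*

**Proof** We identify each set $S$ with $\hat S$. Suppose that $S,T$ are compatible and at distance $d\ge6$. The pairs $\{a,b\}$ in the definition cover $S\triangle T$, so there are at least $d/2$ of them. The sets $S,T,S^{ab},T^{ab}$ then give at least $d+2$ distinct members of $F$ in a subcube of dimension $d$. This is a contradiction.

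Suppose that all distances in $\mathcal D$ equal $2$, and fix $S\in\mathcal D$. The pairs $S\triangle T$, for $T\in\mathcal D\setminus\{S\}$, intersect one another. So there are at most three of them, or they share an item $a$. In the latter case, all of $\mathcal D$ is within distance one of $S\triangle\{a\}$. Deleting the parity item shows that $\mathcal D$ lies in a ball.

Otherwise, take $S,T\in\mathcal D$ at distance $4$, and put $Q(U)=\{R:R\triangle S\subseteq U\}$. Start with $U=S\triangle T$. By compatibility, $|F\cap Q(U)|\ge4=|U|$. Whenever some $R\in\mathcal D$ lies outside $Q(U)$, add to $U$ the $g\ge1$ items of $(R\triangle S)\setminus U$. Since
$$4+2g\le d(R,S)+d(R,T)\le8,$$
we have $g\le2$, and $g=2$ forces $d(R,S)=d(R,T)=4$.

Let $a$ be an added item. Compatibility of $R$ with $S$ and with $T$ gives members $S^{ab}$ and $T^{ab'}$ of $F$. They lie in the new subcube but not in the old one, and they are distinct because $d(S,T)=4$. If $g=2$, then $R$ is a third such member.

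Each enlargement thus increases $|F\cap Q(U)|-|U|$ by at least one. Two enlargements would contradict $8$-sparsity. Hence $\mathcal D\subseteq Q(U)$ for some $|U|\le6$, and $|\mathcal D|\le7$. ■

**Proof of Theorem 2** Let $q$ be uniform on the family $F$ of Lemma 4 with $M=8$. Every component $P$ of positive weight in a representation of $q$ has support $\mathcal D\subseteq F$.

By Lemma 3, for $S,T\in\mathcal D$ and $a\in\hat S\triangle\hat T$, there is $b\in(\hat S\triangle\hat T)-a$ with $S^{ab},T^{ab}\in\mathcal D$. Replacing $S$ by $S^{ab}$ decreases $d(S,T)$ by two. A pair at distance at least $6$ would therefore give a compatible pair at distance exactly $6$, contrary to Lemma 5. So all pairs in $\mathcal D$ are compatible, and $\mathcal D$ lies in a ball or has at most seven members. Thus $|\mathcal D|\le(1+o(1))\omega$.

Suppose that $P$ is log-submodular and $\mathcal D\subseteq B_1(Z)$. If $\mathcal D$ contained $Z+i$ and $Z-j$ with $i\notin Z$ and $j\in Z$, it would contain $Z+i-j\notin B_1(Z)$. Hence $\mathcal D$ lies in a star, and $|\mathcal D|\le(1+o(1))\omega/2$.

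The supports must cover $F$, which gives both bounds. ■

## 5. Anticoncentration on Sparse Families

In an approximation, a component may place mass outside $F$, so its support no longer constrains it. The following theorem replaces the support argument.

**Theorem 3** *For every $\eta\in(0,1)$ there is $M$, independent of $n$, with the following property. If $F$ is $M$-sparse and $P$ is stable, then there is a family $\mathcal Z$ of at most $M$ sets such that*
$$P\big(F\setminus B_1(\mathcal Z)\big)\le\frac1e+\eta\qquad\text{and}\qquad P\big(F\setminus B_2(\mathcal Z)\big)\le\eta.$$
*Moreover, $P(F)\le\eta$ if $\sigma(P)>M$.*

The constant $1/e$ is optimal. In Section 3.2, the $m$ outcomes with exactly one second item form an $M$-sparse family for every $M$, and each ball contains at most one of them.

We prove the theorem first for small marginals, then for bounded spread, and finally in general.

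### 5.1. Small Marginals

We need a weighted form of the argument of Kővári, Sós, and Turán (1954). An *$s$-grid* in a set $G$ of ordered pairs consists of $2s$ distinct elements $x_1,\dots,x_s,y_1,\dots,y_s$ with $(x_i,y_j)\in G$ for all $i,j$.

**Lemma 6** *Let $\nu$ be a measure on a finite set, with total mass at most $A$ and all atoms at most $\delta$. If $G$ has no $s$-grid, then $\big((\nu\otimes\nu)(G)\big)^{s^2}\le2s^2A^{2s^2-1}\delta$.*

**Proof** Let $m>0$ be the total mass, and draw $x_1,\dots,x_s,y_1,\dots,y_s$ independently from $\nu/m$. By two applications of Jensen's inequality, all pairs $(x_i,y_j)$ lie in $G$ with probability at least $((\nu\otimes\nu)(G)/m^2)^{s^2}$. On this event two samples coincide, which has probability at most $2s^2\delta/m$. ■

**Lemma 7** *For all $\Lambda\ge1$ and $\eta>0$, there are $\delta\in(0,1)$ and $M$ with the following property. If $F$ is $M$-sparse and $P$ is stable with $\mathbb E|Y|\le\Lambda$ and all $p_i\le\delta$, then*
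$$\Pr(Y\in F,\ |Y|\ge3)\le\eta\qquad\text{and}\qquad\Pr(Y\in F,\ |Y|=2)\le1/e+\eta.$$

**Proof** Consider any sequence of instances with $\Lambda$ fixed, $\delta\to0$, and $M\to\infty$. It suffices to show that the first probability tends to $0$ and that the second has limit superior at most $1/e$.

*Sets of size at least three.* The function $\rho$ has generating polynomial $f_P(1+z_1,\dots,1+z_n)$, so it is stable. We have $\rho(\emptyset)=1$ and $\rho(C)\le\delta$ for $C\ne\emptyset$. By Lemma 1, its total mass is $\mathbb E2^{|Y|}\le e^{3\Lambda/2}$.

Fix $k$ and let $3\le|S|\le k$. Apply Lemma 3 to $\rho$, the sets $\emptyset$ and $S$, and any $a\in S$. The sum has at most $k$ terms. Hence some $C\subset S$ with $|C|\in\{1,2\}$ satisfies
$$P(S)\le\rho(S)\le k^2\rho(C)\rho(S\setminus C).$$
Let $G$ consist of the pairs of disjoint nonempty sets whose union lies in $F$ and has size at most $k$. Then
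$$\Pr(Y\in F,\ 3\le|Y|\le k)\le k^2(\rho\otimes\rho)(G).$$

An $s$-grid in $G$ would give at least $s^2/2^k$ members of $F$ in a subcube of dimension at most $2sk$. Fix $s$ with $s^2/2^k>2sk+1$. Once $M\ge2sk$, there is no $s$-grid. Lemma 6, applied to $\rho$ on the nonempty sets, gives $(\rho\otimes\rho)(G)\to0$. Since $\Pr(|Y|>k)\le\Lambda/k$ and $k$ is arbitrary, the first claim follows.

*Sets of size two.* Let $\Gamma$ be the graph whose edges are the two-element members of $F$. Once $M\ge6$, it contains no $K_{3,3}$, whose nine edges would violate sparsity. Say that two sets *touch* if they intersect or are joined by an edge of $\Gamma$. Two independent samples from $P$ touch with probability
$$\tau\le\sum_ip_i^2+\sum_{(i,j):\{i,j\}\in\Gamma}p_ip_j.$$
The first sum is at most $\delta\Lambda$, and the second tends to $0$ by Lemma 6. Thus $\tau\to0$.

Let $\mathcal M_k$ be the family of $2k$-element sets on which the induced subgraph of $\Gamma$ is a perfect matching, with $\mathcal M_0=\{\emptyset\}$. Put $x_k=P(\mathcal M_k)$. We must bound $x_1$.

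Fix $k\ge1$, and let $\Omega$ consist of the pairs $(X,S)\in\mathcal M_1\times\mathcal M_k$ that do not touch. For such a pair, write $X=\{a,a'\}$ with $a<a'$. Lemma 3 gives
$$\sqrt{P(X)P(S)}\le\sqrt{P(\emptyset)P(S\cup X)}+\sum_{b\in S}\sqrt{P(\{a',b\})\,P(S-b+a)}.\tag{1}$$
We estimate the squared Euclidean norms of the three terms, regarded as vectors indexed by $\Omega$.

- The left side has squared norm at least $x_1x_k-\tau$.
- The set $S\cup X$ lies in $\mathcal M_{k+1}$ and arises from $k+1$ pairs. So the first term on the right has squared norm at most $(k+1)x_0x_{k+1}$.
- The sets $\{a',b\}$ and $S-b+a$ touch through the edge $X$. They determine $(X,S,b)$ once $a'$ and $a$ are specified, which can be done in at most $4k$ ways. By the Cauchy–Schwarz inequality, the last term has squared norm at most $2k\cdot4k\,\tau$.

Applying the triangle inequality to (1), we get
$$x_1x_k\le(k+1)x_0x_{k+1}+o(1).$$
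Pass to a subsequence on which $x_1$ tends to its limit superior and every $x_k$ converges. The limits $\bar x_k$ satisfy $\sum_k\bar x_k\le1$ and $\bar x_1\bar x_k\le(k+1)\bar x_0\bar x_{k+1}$.

If $\bar x_1>0$, then the case $k=1$ gives $\bar x_0>0$. Put $\lambda=\bar x_1/\bar x_0$. By induction, $\bar x_k\ge\bar x_0\lambda^k/k!$. Hence $\bar x_0e^\lambda\le1$, and $\bar x_1\le\lambda e^{-\lambda}\le1/e$. ■

### 5.2. Bounded Spread

**Lemma 8** *For all $\Lambda\ge1$ and $\eta\in(0,1)$, there is $M$ with the following property. If $F$ is $M$-sparse and $P$ is stable with $\mathbb E|Y|\le\Lambda$, then some $T\subseteq V$ with $|T|\le M$ satisfies*
$$\Pr(Y\in F,\ |Y\setminus T|\ge3)\le4\eta\qquad\text{and}\qquad\Pr(Y\in F,\ |Y\setminus T|=2)\le1/e+4\eta.$$

**Proof** Take $\delta$ and $M_0$ from Lemma 7 with parameters $\Lambda/\eta$ and $\eta$. Define a decreasing sequence by $\delta_0=1$ and $\delta_{j+1}=\delta\eta\,2^{-\Lambda/\delta_j}$. The sets $W_j=\{i:\delta_{j+1}<p_i\le\delta_j\}$ are disjoint. Hence some $j\le\Lambda/\eta$ satisfies $\sum_{i\in W_j}p_i\le\eta$.

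Let $T=\{i:p_i>\delta_j\}$. Then $|T|\le\Lambda/\delta_j$, which is bounded in terms of $\Lambda$ and $\eta$. Let $M$ be an integer exceeding this bound and $M_0$.

For $A\subseteq T$, let $E_A$ be the event $Y\cap(T\cup W_j)=A$. Call it *good* if $\Pr(E_A)\ge\eta2^{-|T|}$ and $\mathbb E[\,|Y|\mid E_A]\le\Lambda/\eta$. The events $E_A$ cover all but probability $\eta$, and each of the two requirements excludes probability at most $\eta$. So the good events cover all but $3\eta$.

Conditioned on a good event, $Y\setminus T$ is a stable random subset of $V\setminus(T\cup W_j)$. Its marginals are at most $\delta_{j+1}2^{|T|}/\eta\le\delta$. Apply Lemma 7 to the $M_0$-sparse family of subsets $U$ of this ground set with $A\cup U\in F$, and average over the good events. ■

### 5.3. The General Case

**Proof of Theorem 3** Choose $\Lambda\ge6$ so large that
$$2e^2\Lambda^2e^{-(\Lambda-6)/2}\le\eta/2.\tag{2}$$
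Take $M_1$ from Lemma 8 with parameters $\Lambda$ and $\eta/8$. Let $M\ge\max\{2^{M_1},3M_1+4,\Lambda\}$.

*Step 1: the case $\sigma(P)\le\Lambda$.* Flip $P$ and $F$ so that all $p_i\le1/2$. Then $\mathbb E|Y|=\sigma(P)$. Take $T$ from Lemma 8 and put $\mathcal Z=2^T$. Since $B_k(\mathcal Z)=\{S:|S\setminus T|\le k\}$, both required inequalities hold.

*Step 2: if $\Lambda-2<\sigma(P)\le\Lambda$, then $P(F)\le\eta$.* Flip and choose $T$ as in Step 1. While there is a set $C$ with $|C|\in\{1,2\}$ such that at least three members $S\in F$ satisfy $S\setminus T=C$, add $C$ to $T$.

Each addition increases $|F\cap2^T|-|T|$ by at least one. This quantity is initially at least $-M_1$. After $M_1+2$ additions it would be at least $2$ while $|T|\le3M_1+4$, contradicting sparsity. So the process stops with $|T|\le M$. Since $T$ has only grown,
$$\Pr(Y\in F,\ |Y\setminus T|\ge3)\le\eta/2.\tag{3}$$

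We give each $S\in F$ with $|S\setminus T|\le2$ a label $c(S)\subseteq S$. If $S\not\subseteq T$, put $c(S)=S\setminus T$. By sparsity, any $m$ members of $F\cap2^T$ have a union of size at least $m-1$. By the deficiency form of Hall's theorem, all but at most one of these members have distinct representatives $i\in S$. Label them by $\{i\}$, and label the exception by $\emptyset$. Every label has size at most two and is used at most twice.

By Lemma 2, conditioning on $c(S)\subseteq Y$ leaves spread at least $\Lambda-6$. Lemma 1 then gives
$$P(S)\le\rho(c(S))\,e^{-(\Lambda-6)/2},$$
which is also true if $\rho(c(S))=0$. Again by Lemma 1,
$$\sum_{|C|\le2}\rho(C)\le\Lambda^2\,\mathbb E(1+1/\Lambda)^{|Y|}\le e^2\Lambda^2.$$
By (2), the labeled sets have total probability at most $\eta/2$. Together with (3), this proves $P(F)\le\eta$.

*Step 3: the case $\sigma(P)>\Lambda$.* Reveal the items one at a time, and stop as soon as the conditional distribution has spread at most $\Lambda$. This happens at the latest when all items are revealed. By Lemma 2, the spread at that time exceeds $\Lambda-2$. Thus $P$ is a convex combination of stable distributions to which Step 2 applies. Hence $P(F)\le\eta$, and we may take $\mathcal Z=\emptyset$. ■

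## 6. Bounds on the Number of Components for Approximation

**Theorem 4** *Let $\mathcal C$ be admissible, and let $\epsilon$ be fixed. As $n\to\infty$,*
$$N_{\mathrm{KL}}(\mathcal C,n,\epsilon)=\begin{cases}\Theta(2^n/n)&\text{if }0\le\epsilon<1,\\ \Theta(2^n/n^2)&\text{if }1\le\epsilon<\infty,\end{cases}$$
$$N_{\mathrm{TV}}(\mathcal C,n,\epsilon)=\begin{cases}\Theta(2^n/n)&\text{if }0\le\epsilon<1-1/e,\\ \Theta(2^n/n^2)&\text{if }1-1/e\le\epsilon<1.\end{cases}$$
*The implied constants depend only on $\epsilon$.*

### 6.1. Upper Bound

Theorem 1 gives the upper bounds below the thresholds. The others follow from the next lemma, because $r\ge q/e$ implies $D(q\Vert r)\le1$ and $\mathrm{TV}(q,r)\le1-1/e$.

**Lemma 9** *For every distribution $q$ on $2^V$, there is a convex combination $r$ of $O(2^n/n^2)$ DPPs such that $r(S)\ge q(S)/e$ for all $S$.*

**Proof** Cooper et al. (2002, Corollary 8) proved that the subsets of an $m$-element set can be covered by $O(2^m/m)$ down-stars. By complementation, the same holds for up-stars. Split $V$ into nearly equal parts $V_1,V_2$. Cover $2^{V_1}$ by down-stars and $2^{V_2}$ by up-stars. Their products form a cover of $2^V$ by $O(2^n/n^2)$ families. As in Theorem 1, it suffices to find one DPP for a distribution $q$ supported on one such product.

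Let $Z_1,Z_2$ be the centers of the two stars. Introduce dummy items $u,v$, and put $I=Z_1+u$ and $J=(V_2\setminus Z_2)+v$. The members of the product are
$$S_{ij}=\big((I-i+j)\cup Z_2\big)\cap V\qquad(i\in I,\ j\in J).$$
Let $W_{ij}=\sqrt{q(S_{ij})}$ and $A=[\,\mathrm{Id}\mid W\,]$, with columns indexed by $I\cup J$. The DPP with projection kernel $A^\top(AA^\top)^{-1}A$ gives a set $X$ of size $|I|$ the probability $\det(A_X)^2/\det(AA^\top)$, where $A_X$ consists of the columns in $X$. For $X=I-i+j$, this is
$$\frac{W_{ij}^2}{\det(\mathrm{Id}+WW^\top)}\ge\frac{W_{ij}^2}{\exp(\operatorname{tr}WW^\top)}=\frac{q(S_{ij})}{e}.$$
Delete the dummy items, make the items of $Z_2$ always present, and make those of $V_1\setminus Z_1$ always absent. The result is the required DPP. ■

### 6.2. Lower Bound

**Proof of Theorem 4** Only the lower bounds remain. Fix $\eta\in(0,1/2)$ and take $M$ from Theorem 3. Let $q$ be uniform on the $M$-sparse family $F$ of Lemma 4. For large $n$, every ball has $q$-mass at most $2n/2^n$. Every family $B_2(Z)$ is covered by $n$ balls, so it has $q$-mass at most $2n^2/2^n$.

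Let $r$ be a convex combination of $t$ stable distributions. Apply Theorem 3 to each component, and let $\mathcal Z$ be the union of the resulting families. Then $|\mathcal Z|\le tM$.

- If $t\le\frac{\eta}{2M}\cdot\frac{2^n}{n}$, then $A=F\setminus B_1(\mathcal Z)$ satisfies $q(A)\ge1-\eta$ and $r(A)\le1/e+\eta$.
- If $t\le\frac{\eta}{2M}\cdot\frac{2^n}{n^2}$, then $A=F\setminus B_2(\mathcal Z)$ satisfies $q(A)\ge1-\eta$ and $r(A)\le\eta$.

We have $\mathrm{TV}(q,r)\ge q(A)-r(A)$. With $h$ denoting binary entropy, the data processing inequality gives
$$D(q\Vert r)\ge q(A)\ln\frac1{r(A)}-h(q(A))\ge(1-\eta)\ln\frac1{r(A)}-h(\eta).$$
As $\eta\to0$, the resulting bounds on $\mathrm{TV}$ and $D$ tend to $1-1/e$ and $1$ in the first case, and to $1$ and $\infty$ in the second. Choosing $\eta$ small enough in terms of $\epsilon$ completes the proof. ■

### 6.3. Vanishing Error

The leading constants of Section 4 persist under any error that tends to zero.

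**Theorem 5** *Let $\epsilon_n\to0$. If $\mathcal C$ is admissible and all its members are log-submodular, then $N_{\mathrm{TV}}(\mathcal C,n,\epsilon_n)$ and $N_{\mathrm{KL}}(\mathcal C,n,\epsilon_n)$ equal $(2+o(1))2^n/n$. For the class of all stable distributions, they equal $(1+o(1))2^n/n$.*

We first prove a robust form of the support argument.

**Lemma 10** *For every $\eta\in(0,1)$, there are $M$ and $\gamma>0$ with the following property. If $F$ is $M$-sparse and $P$ is stable with $P(F)\ge1-\gamma$, then $P(H)\ge1-\eta$ for some $H$ that is a ball or has at most seven members. If $P$ is log-submodular, "ball" can be replaced by "star".*

**Proof** Choose $k\ge8$ with $(4k^2+k^7)(1-\eta)^{k-7}<1/2$. Let $M_0$ be the constant of Theorem 3 for the parameter $1/4$. We will take $M\ge\max\{M_0,8\}$ and $\gamma\le1/2$, so that $\sigma(P)\le M_0$. Independent samples $Y,Y'$ then satisfy $\mathbb E\,d(Y,Y')\le2M_0+1$.

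Suppose that $S,T\in F$ are not compatible although $d(S,T)\le M$. Lemma 3 gives $a,b\in\hat S\triangle\hat T$ such that $(S^{ab},T^{ab})\notin F\times F$ and
$$P(S)P(T)\le M^2P(S^{ab})P(T^{ab}).$$
Each pair on the right arises from at most $M^2$ pairs $(S,T)$. Therefore $Y,Y'$ fail to be compatible members of $F$ with probability at most
$$2\gamma+\frac{2M_0+1}{M}+2M^4\gamma.$$

Call two members of $F$ *nested* if they have the form $S$ and $S+i+j$, with distinct $i,j\notin S$. By sparsity, $(S+i,S+j)\notin F\times F$. If $P$ is log-submodular, then $P(S)P(S+i+j)\le P(S+i)P(S+j)$. In that case, $Y,Y'$ are nested with probability at most $4\gamma$.

Choose $M$ large and then $\gamma$ small. With probability greater than $1/2$, $k$ independent samples are pairwise compatible and, in the log-submodular case, contain no nested pair. By Lemma 5, they then take at most seven values or lie in a ball. If they lie in a ball and contain no nested pair, they lie in a star.

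Two distinct sets lie in at most two common balls, and hence in at most four common stars. So the samples lie in a family $H$ of the required type that either consists of the values of seven samples or is determined, up to four choices, by two samples. If every $H$ of the required type had $P(H)<1-\eta$, this would have probability at most $(k^7+4k^2)(1-\eta)^{k-7}<1/2$, a contradiction. ■

**Proof of Theorem 5** The upper bounds follow from Theorem 1. By Pinsker's inequality, it suffices to prove the lower bounds for total variation.

Fix $\eta$, take $M,\gamma$ from Lemma 10, and let $q$ be uniform on the family $F$ of Lemma 4. Let $r$ be a convex combination of $t$ members of $\mathcal C$ with $\mathrm{TV}(q,r)\le\epsilon_n$. The components with $P(F)<1-\gamma$ have total weight at most $\epsilon_n/\gamma=o(1)$. Apply Lemma 10 to the other components, and let $H$ be the union of the resulting families. Then $r(H)\ge1-\eta-o(1)$, and so $q(H)\ge1-\eta-o(1)$.

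In the log-submodular case, $|F\cap H|\le t(1+o(1))\omega/2$. This gives $t\ge(2-2\eta-o(1))2^n/n$. In the general case, $|F\cap H|\le t(1+o(1))\omega$, which gives half this bound. Since $\eta$ is arbitrary, the theorem follows. ■

## 7. Unrestricted Nonsymmetric Kernels

We finally show that the stability assumption cannot be dropped, even for determinantal models. An *unrestricted DPP* is a distribution satisfying $\rho(C)=\det(K_C)$ for all $C$, where $K$ is any real matrix.

**Theorem 6** *The class $\mathcal U$ of unrestricted DPPs satisfies*
$$\frac{2^n-1}{n^2+1}\le N(\mathcal U,n)\le(4+o(1))\frac{2^n}{n^2}.$$

**Proof** A convex combination of $t$ components is a polynomial function of $t(n^2+1)$ real parameters. The probability simplex has dimension $2^n-1$, which gives the lower bound.

For the upper bound, split $V$ into nearly equal parts $V_1,V_2$, and cover both $2^{V_1}$ and $2^{V_2}$ by balls as in Section 4.1. This covers $2^V$ by $(4+o(1))2^n/n^2$ products of two balls. It suffices to show that every distribution on such a product lies in $\mathcal U$.

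The class $\mathcal U$ is closed under flipping. Indeed, replace row $i$ of $K$ by the $i$th unit vector minus that row. For $C\ni i$, the new principal minor is $\det(K_{C-i})-\det(K_C)$, as required. We may therefore assume that both balls are centered at the empty set.

Put $I=V_1+u$ and $J=V_2+v$, with dummy items $u,v$. Our distribution is the restriction to $V$ of a random pair $\{i,j\}$ with $i\in I$ and $j\in J$. Let $c_{ij}$ be the probability of this pair, and put $a_i=\sum_jc_{ij}$ and $b_j=\sum_ic_{ij}$. For $i,i'\in I$ and $j,j'\in J$, define
$$K_{ii'}=a_{i'},\qquad K_{ij}=-1,\qquad K_{ji}=c_{ij}-a_ib_j,\qquad K_{jj'}=b_j.$$
The rows indexed by $I$ are equal, and so are the columns indexed by $J$. Thus every principal minor with two indices on the same side vanishes. The remaining nonempty principal minors are $a_i$, $b_j$, and $c_{ij}$. These are exactly the marginal probabilities of the random pair. Deleting the rows and columns of $u$ and $v$ gives the required kernel. ■

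## 8. Conclusion

We showed that expressing every distribution on the subsets of $n$ items takes $(2+o(1))2^n/n$ DPPs with symmetric kernels. The order remains $2^n/n$ for every fixed KL error below one nat, and it is $2^n/n^2$ for every fixed error of at least one nat. Hurwitz stable components can improve these numbers by at most a constant factor, whereas unrestricted nonsymmetric kernels reach the order $2^n/n^2$ with no error. The leading constants for a fixed positive error, and for unrestricted kernels, remain open.

## References

Yeganeh Alimohammadi, Nima Anari, Kirankumar Shiragur, and Thuy-Duong Vuong. Fractionally log-concave and sector-stable polynomials: Counting planar matchings and more. In *STOC*, 2021. arXiv:2102.02708.

Noga Alon, Dan Hefetz, Michael Krivelevich, and Mykhaylo Tyomkyn. Edge-statistics on large graphs. *Combin. Probab. Comput.*, 29(2):163–189, 2020.

Nima Anari, Kuikui Liu, Shayan Oveis Gharan, Cynthia Vinzant, and Thuy-Duong Vuong. Log-concave polynomials IV: Approximate exchange, tight mixing times, and near-optimal sampling of forests. In *STOC*, 2021. arXiv:2004.07220.

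So Anzai and Hideitsu Hino. Determinantal point process approximation under positive and negative dependence. arXiv:2607.18849, 2026.

Julius Borcea, Petter Brändén, and Thomas M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22(2):521–567, 2009.

Petter Brändén. Polynomials with the half-plane property and matroid theory. *Adv. Math.*, 216(1):302–320, 2007.

Young-Bin Choe, James G. Oxley, Alan D. Sokal, and David G. Wagner. Homogeneous multivariate polynomials with the half-plane property. *Adv. Appl. Math.*, 32(1–2):88–187, 2004.

Joshua N. Cooper, Robert B. Ellis, and Andrew B. Kahng. Asymmetric binary covering codes. *J. Combin. Theory Ser. A*, 100(2):232–249, 2002. arXiv:math/0309081.

Jacob Fox, Matthew Kwan, and Lisa Sauermann. Combinatorial anti-concentration inequalities, with applications. *Math. Proc. Cambridge Philos. Soc.*, 171(2):227–248, 2021.

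Mike Gartrell, Ulrich Paquet, and Noam Koenigstein. The Bayesian low-rank determinantal point process mixture model. arXiv:1608.04245, 2016.

Mike Gartrell, Victor-Emmanuel Brunel, Elvis Dohmatob, and Syrine Krichene. Learning nonsymmetric determinantal point processes. In *NeurIPS*, 2019.

Hideaki Ishibashi, Takahiro Kawashima, and Hideitsu Hino. Generalized determinantal point processes for attraction and repulsion with distinct interaction kernels. arXiv:2610.12894, 2026.

G. A. Kabatyanskii and V. I. Panchenko. Unit sphere packings and coverings of the Hamming space. *Probl. Inf. Transm.*, 24(4):261–272, 1988.

Tamás Kővári, Vera T. Sós, and Pál Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 3:50–57, 1954.

Alex Kulesza and Ben Taskar. k-DPPs: Fixed-size determinantal point processes. In *ICML*, 2011.

Alex Kulesza and Ben Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.*, 5(2–3):123–286, 2012.

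Tatsuya Matsuoka, Naoto Ohsaka, and Akihiro Yabe. On the convex combination of determinantal point processes. In *ACML*, 2021.

Guido Montúfar. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49(1):23–39, 2013.

Honghua Zhang, Steven Holtzen, and Guy Van den Broeck. On the relationship between probabilistic circuits and determinantal point processes. In *UAI*, 2020.
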